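# NORM CONVERGENCE OF STRING-AVERAGED SCHEMES FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM FROM A GIVEN STARTING POINT: EXACTLY THE CLOSED SETS OF PARAMETERS OCCUR

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Multiple-sets split feasibility problem; String-averaged algorithmic scheme; Metric projection; Strong convergence; Dependence on parameters

**ABSTRACT.** The string-averaged scheme of Buong and Nguyen converges weakly for every admissible choice of strings, weights and constant step-size. We determine for which of these choices it can converge in norm. For a consistent problem and a fixed starting point, the parameters giving norm convergence form a relatively closed set. Conversely, for any numbers of constraints, we construct a problem and a starting point realizing any prescribed relatively closed set. The first statement follows from estimates that are uniform in the iteration number. The iterates are locally Lipschitz in the parameters when the strings are kept, and locally 1/2-Hölder when strings are added or removed. The exponent 1/2 is optimal. The second statement follows from a stronger construction: for step-sizes bounded away from zero, the asymptotic error can equal any nonnegative Lipschitz function of the parameters.

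## 1. Introduction and preliminaries

Fix integers $N,M\ge1$ and put $I=\{1,\dots,N\}$, $J=\{1,\dots,M\}$. We consider real Hilbert spaces $H_1,H_2$, closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, and a nonzero bounded linear mapping $A:H_1\to H_2$. We write $E$ for the identity, $P_D$ for the metric projection onto $D$, and $d(x,D)$ for the distance to $D$.

The multiple-sets split feasibility problem (MSSFP) [1] asks for a point of
$$\Gamma=\{p\in H_1:\ p\in C_i\ (i\in I),\ Ap\in Q_j\ (j\in J)\}.\tag{1.1}$$
All problems below are consistent, that is, $\Gamma\ne\emptyset$. We assume $\|A\|\le1$, which can be arranged by dividing $A$ and the $Q_j$ by $\|A\|$.

Buong and Nguyen [2] combined the CQ-method of Byrne [3] with the string averaging of Censor, Elfving and Herman [4]. A *string* is a nonempty ordered list of distinct indices. Let $\mathcal S_I$ and $\mathcal S_J$ be the finite sets of all strings in $I$ and in $J$, regarded as disjoint. For a string $s$, let $T_s$ be the composition of the corresponding projections, applied in the listed order.

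Let $\Sigma$ be the set of triples $\sigma=(\beta,\eta,\gamma)$ with the following properties:

- $\beta$ and $\eta$ are probability vectors on $\mathcal S_I$ and $\mathcal S_J$;
- every index of $I$ and of $J$ occurs in a string of positive weight;
- $0<\gamma<1$.

We give $\Sigma$ the Euclidean metric. Algorithmic scheme 1 of [2] is
$$u^k=x^k-\gamma A^*\Big(E-\sum_{t\in\mathcal S_J}\eta_tT_t\Big)Ax^k,\qquad x^{k+1}=\sum_{s\in\mathcal S_I}\beta_sT_su^k.\tag{1.2}$$
Since zero weights are allowed, $\Sigma$ contains all choices of strings, from sequential to simultaneous ones.

Once $x^1$ is fixed, the iterates $x^k_\sigma$ converge weakly to a solution $p(\sigma)$ by [2], and $\|x^k_\sigma-p(\sigma)\|$ is nonincreasing. Define the *asymptotic error*
$$\Delta(\sigma)=\lim_{k\to\infty}\|x^k_\sigma-p(\sigma)\|.\tag{1.3}$$
Norm convergence means $\Delta(\sigma)=0$.

It is known that $\Delta$ can be positive. Hundal [5] showed that alternating projections need not converge in norm. His example was simplified by Matoušková and Reich [6] and recently by Bauschke and Tung [7]. Bauschke, Matoušková and Reich [8] transferred it to averaged projections, a particular case of (1.2). In the other direction, Bargetz, Reich and Zalas [9] studied string averaging for convex feasibility under bounded regularity, and the preservation of its convergence under summable perturbations.

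These results do not describe what happens on one problem as $\sigma$ varies. The examples treat particular values of the parameters, and a constant change of weights produces errors that are only known to be square summable. We therefore ask how far the weak convergence theorem of [2] can be improved by choosing $\sigma$. Which subsets of $\Sigma$ have the form $\{\sigma:\Delta(\sigma)=0\}$?

The answer is: exactly the relatively closed ones (Theorem 2.3). In Section 2.1 we estimate the distance between the orbits of two schemes, uniformly in $k$ and without regularity assumptions, and test the estimates on examples. In Section 2.2 we construct problems with prescribed asymptotic error and a prescribed component of the limit. To our knowledge, neither the estimates nor these realization theorems have appeared before.

Some ingredients come from earlier work. Comparing differently scaled steps by monotonicity is familiar from nonlinear semigroup theory [10]. Slow rotation through an orthonormal sequence is the mechanism of [5] and [11]. Lemma 2.3 adapts the detection of subwords by Parikh matrices [12], and Lemma 2.4 uses interpolation by supporting half-spaces, as in [13].

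We shall use three facts.

**Lemma 1.1** ([14]). *Let $D$ be nonempty, closed and convex. Then $P_Dy$ is the unique point of $D$ with $\langle y-P_Dy,z-P_Dy\rangle\le0$ for all $z\in D$. Consequently, for arbitrary $y$ and $z$,*
$$\|P_Dy-z\|^2\le\|y-z\|^2-\|y-P_Dy\|^2+2\|y-P_Dy\|\,d(z,D)\le\|y-z\|^2+d(z,D)^2.$$

**Lemma 1.2** ([2, Theorem 2.1]). *For every $\sigma\in\Sigma$ and $x^1\in H_1$, the sequence (1.2) converges weakly to a point of $\Gamma$.*

**Lemma 1.3.** *Consider countably many problems with the same $N,M$, with $\|A_n\|=1$, and with $0$ as a solution. Let their starting points satisfy $\sum_n\|x_n^1\|^2<\infty$. For their Hilbert direct sum, $p(\sigma)=(p_n(\sigma))_n$ and $\Delta(\sigma)^2=\sum_n\Delta_n(\sigma)^2$.*

Lemma 1.3 holds because projections onto products act componentwise and $\|x_n^k-p_n\|\le2\|x^1_n\|$, so dominated convergence applies. We also note that $\|A\|\le1$ gives
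$$\|a-A^*w\|^2-\|a\|^2\le\|Aa-w\|^2-\|Aa\|^2\qquad(a\in H_1,\ w\in H_2).\tag{1.4}$$

## 2. Main results

### 2.1. Dependence of the iterates on the strings, the weights and the step-size

Put $D_s=E-T_s$. If $y=y_0,y_1,\dots,y_n=T_sy$ are the successive projections along $s$, put $g_s(y)=\sum_l\|y_{l-1}-y_l\|^2$. For a string of length at most $m$,
$$\|y-y_l\|^2\le m\,g_s(y)\qquad(0\le l\le n).\tag{2.1}$$

The next lemma shows that rescaling a string's displacement costs only a second-order term.

**Lemma 2.1.** *If $s$ has length at most $m$ and $\lambda\ge0$, then for all $x,y$,*
$$\|x-y-(D_sx-\lambda D_sy)\|^2\le\|x-y\|^2+(\lambda-1)^2m^2g_s(y).$$

*Proof.* Let $x_l$ and $y_l$ be the successive projections of $x$ and $y$. Put
$$z_l=x_l-y_l+(\lambda-1)(y-y_l),\qquad w_l=z_{l-1}-z_l=(x_{l-1}-x_l)-\lambda(y_{l-1}-y_l).$$
Lemma 1.1 and $\lambda\ge0$ give $\langle w_l,x_l-y_l\rangle\ge0$. Hence
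$$\begin{aligned}\|z_l\|^2&=\|z_{l-1}\|^2-\|w_l\|^2-2\langle w_l,z_l\rangle\\&\le\|z_{l-1}\|^2-\|w_l\|^2-2(\lambda-1)\langle w_l,y-y_l\rangle\\&\le\|z_{l-1}\|^2+(\lambda-1)^2\|y-y_l\|^2.\end{aligned}$$
We have $z_0=x-y$ and $z_n=x-y-(D_sx-\lambda D_sy)$. Summing over $l$ and using (2.1) finishes the proof. $\square$

The *load vector* $c=c(\sigma)$ has entries $c_s=\beta_s$ for $s\in\mathcal S_I$ and $c_t=\gamma\eta_t$ for $t\in\mathcal S_J$.

**Theorem 2.1.** *Let $\sigma,\sigma'\in\Sigma$ have load vectors $c,c'$, and let all their strings of positive weight have length at most $m$. Start both schemes at $x^1$, and put $\Omega=\sup_k\|x^k_\sigma-x^k_{\sigma'}\|$.*

*(i) If $c$ and $c'$ have the same support, then*
$$\Omega\le m\,\chi\,d(x^1,\Gamma),\qquad\chi=\max_{s:\,c_s>0}\frac{|c_s-c'_s|}{\sqrt{c_sc'_s}},$$
*where the maximum runs over strings of both kinds.*

*(ii) If, in each of the two schemes, every index occurs in a string of load at least $\delta>0$, then*
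$$\Omega\le12m^2\,\delta^{-1/2}\,\|c-c'\|_1^{1/2}\,d(x^1,\Gamma).$$

*(iii) In all cases, $\|p(\sigma)-p(\sigma')\|^2+|\Delta(\sigma)-\Delta(\sigma')|^2\le\Omega^2$. In particular, $p$ is norm continuous and $\Delta$ is continuous on $\Sigma$.*

*Proof.* Write $x^k,u^k$ for the sequences generated with $\sigma$, and $y^k,\tilde u^k$ for those generated with $\sigma'$. Put $V_s=T_s$ for $s\in\mathcal S_I$, $V_t=E-A^*D_tA$ for $t\in\mathcal S_J$, and $V_0=E$. Each half of an iteration is a convex combination:
$$u^k=(1-\gamma)V_0x^k+\sum_tc_tV_tx^k,\qquad x^{k+1}=\sum_sc_sV_su^k.$$
Define
$$G_k=\sum_tc_tg_t(Ax^k)+\sum_sc_sg_s(u^k),$$
and define $G'_k$ likewise for $\sigma'$. Lemma 1.1, (1.4) and convexity give $\|x^{k+1}-p\|^2\le\|x^k-p\|^2-G_k$ for $p\in\Gamma$. Therefore
$$\sum_kG_k\le d(x^1,\Gamma)^2,\qquad\sum_kG'_k\le d(x^1,\Gamma)^2.\tag{2.2}$$

(i) On the common support put $\lambda_s=c'_s/c_s$, so that $c_s(\lambda_s-1)^2\le\chi^2c'_s$. We have
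$$u^k-\tilde u^k=(1-\gamma)(x^k-y^k)+\sum_tc_t\big[x^k-y^k-A^*(D_tAx^k-\lambda_tD_tAy^k)\big],$$
$$x^{k+1}-y^{k+1}=\sum_sc_s\big[u^k-\tilde u^k-(D_su^k-\lambda_sD_s\tilde u^k)\big].$$
Convexity, (1.4) and Lemma 2.1 yield
$$\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|^2+m^2\chi^2G'_k.$$
Now sum over $k$ and use (2.2).

(ii) Consider the 1-Lipschitz function
$$r(x)=\max\Big\{\max_id(x,C_i),\ \max_jd(Ax,Q_j)\Big\}.$$
By Lemma 1.1 and (1.4), each mapping $V$ used by either scheme is nonexpansive and satisfies
$$\|Vx-z\|^2\le\|x-z\|^2+m\,r(z)^2\qquad(x,z\in H_1).\tag{2.3}$$
Taking $z=x$ gives $\|Vx-x\|\le\sqrt m\,r(x)$. Hence $r(Vx)\le2\sqrt m\,r(x)$, and likewise $r(u^k)\le2\sqrt m\,r(x^k)$. For two such mappings $V,V'$, two applications of (2.3) give
$$\|Vx-V'y\|^2\le\|x-y\|^2+m\,r(x)^2+m\,r(V'y)^2\le\|x-y\|^2+4m^2\big(r(x)^2+r(y)^2\big).\tag{2.4}$$

In each half of the iteration, couple the two vectors of convex coefficients so that the mass on pairs of different indices is half their $\ell^1$-distance. For the two halves together, this mass is at most $\|c-c'\|_1$. Use nonexpansiveness for equal indices and (2.4) for different ones. By convexity,
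$$\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|^2+16m^3\|c-c'\|_1\big(r(x^k)^2+r(y^k)^2\big).\tag{2.5}$$

By (2.1) and the assumption on $\delta$, every $d(Ax^k,Q_j)^2$ and every $d(u^k,C_i)^2$ is at most $mG_k/\delta$. Also $\|x^k-u^k\|^2\le mG_k$. Thus $r(x^k)^2\le4mG_k/\delta$, and similarly $r(y^k)^2\le4mG'_k/\delta$. From (2.2) and (2.5),
$$\Omega^2\le128m^4\delta^{-1}\|c-c'\|_1\,d(x^1,\Gamma)^2.$$

(iii) The sequence $z^k=(x^k-p(\sigma))-(y^k-p(\sigma'))$ tends weakly to $0$. Hence
$$\|x^k-y^k\|^2=\|p(\sigma)-p(\sigma')\|^2+\|z^k\|^2+o(1),$$
while $\liminf_k\|z^k\|\ge|\Delta(\sigma)-\Delta(\sigma')|$. Continuity follows from (ii), because one value of $\delta$ works throughout a neighborhood of any point of $\Sigma$. $\square$

**Example 2.1** (the exponent $1/2$ is optimal, even for the limits). Let $H_1=H_2=Q_1=\mathbb R^3$, $A=E$ and $\gamma=1/2$. For an integer $n\ge2$, put $\varepsilon=1/n=\sin^2\theta$ with $0<\theta<\pi/2$, and
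$$C_1=\{\xi_2=0\},\quad C_2=\{\xi_2\le\xi_3\},\quad C_3=\{\xi_2=\xi_1\tan\theta\},\quad x^1=(\cos\theta,\sin\theta,0).$$
Then $d(x^1,\Gamma)=1$. Let $\sigma$ use only the string $(1,2,3)$. Let $\sigma'$ give this string weight $1-\varepsilon$ and the string $(2)$ weight $\varepsilon$. Thus $\|c-c'\|_1=2\varepsilon$, and we may take $\delta=1/2$.

Under $\sigma$, the third coordinate remains zero. Under $\sigma'$, all coordinates remain nonnegative, and
$$\xi_1^{k+1}\ge(1-\varepsilon)\xi_1^k,\qquad\xi_2^{k+1}\ge(1-\varepsilon)\xi_1^k\cos\theta\sin\theta,\qquad\xi_3^{k+1}=\xi_3^k+\tfrac\varepsilon2(\xi_2^k-\xi_3^k)_+.$$
Hence $\xi_2^k\ge(1-\varepsilon)^k\sqrt\varepsilon\ge\sqrt\varepsilon/4$ for $k\le n$. If $\xi_3^k$ never exceeded $\sqrt\varepsilon/20$, it would gain at least $\sqrt\varepsilon/10$ in these $n$ steps, a contradiction. Since $\xi_3^k$ is nondecreasing,
$$\|p(\sigma)-p(\sigma')\|\ge\sqrt\varepsilon/20.$$
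Take the direct sum of these problems for $n=2^j$, scaling the $j$th by $1/j$. This gives one problem on which $p$ is not Hölder continuous at $\sigma$ with any exponent above $1/2$.

**Example 2.2** (the factor $m$ in (i) cannot be replaced by $m/9$). Regard $H_1=C_1=\mathbb C$ and $H_2=\mathbb C^2$ as real spaces. Put $\omega=e^{2\pi\mathrm i/(m+1)}$ and $\nu_j=(\cos\theta,\omega^j\sin\theta)$. These vectors are known from the study of Bargmann invariants; see [15]. Let $Az=z\nu_0$ and $Q_j=\mathbb C\nu_j$, and use the single string $(1,\dots,m)$.

For $0<\theta<\pi/2$ we have $\Gamma=\{0\}$, and from $x^1=1$ we get
$$x^{k+1}=(1-\gamma+\gamma\mu)^k,\qquad\mu=(\cos^2\theta+\bar\omega\sin^2\theta)^{m+1}.$$
As $\theta\to0$ and $k(m+1)\theta^2\to\tau$, this tends to $f(\gamma)=\exp(-\gamma\tau(1-\bar\omega))$. Any constant that can replace $m$ in (i) is therefore at least $\gamma|f'(\gamma)|$. For $\gamma\tau=1/(1-\operatorname{Re}\omega)$, this quantity equals $1/\big(e\sin\frac{\pi}{m+1}\big)>m/9$.

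### 2.2. Problems with a prescribed set of strongly convergent schemes

In the construction, the first iteration stores $\sigma$ in the iterate. The second iteration writes a prescribed function of $\sigma$ into one coordinate. If that coordinate is positive, the remaining iterations turn it into an asymptotic error. We prepare these three parts separately, beginning with the last.

Let $e_n$ be the standard basis of $\ell^2$. Inequalities and positive parts in $\ell^2$ are understood coordinatewise.

**Lemma 2.2.** *There is a linear mapping $B$ on $\ell^2$, with $0<\|B\|<1$ and $Be_1\ge0$, that has the following property. For each $\tau\in(0,1)$, the sequence*
$$w^1=e_1,\qquad w^{k+1}=w^k-\tau B^*(Bw^k)_+\tag{2.6}$$
*has asymptotic error $\kappa(\tau)\ge1/2$. The function $\kappa$ is Lipschitz on compact subsets of $(0,1)$.*

*Proof.* Put $q_n=2^{n+8}$ and $\theta_n=\pi/(2q_n)$. Number the pairs $(n,i)$, $1\le i\le q_n$, lexicographically by $j=1,2,\dots$. For $j=(n,i)$, let
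$$\nu_j=\sin(i\theta_n)e_n-\cos(i\theta_n)e_{n+1}.$$
Define $a^1=e_1$, $\alpha_j=\langle\nu_j,a^j\rangle$ and $a^{j+1}=a^j-\alpha_j\nu_j$. By induction, $a^j$ is a positive multiple of
$$\cos((i-1)\theta_n)e_n+\sin((i-1)\theta_n)e_{n+1},$$
and $\alpha_j=\|a^j\|\sin\theta_n$. It follows that $a^j\ge0$ and that $\langle\nu_l,a^j\rangle\le0$ for $l<j$. Moreover, $\|a^j\|^2-\|a^{j+1}\|^2=\alpha_j^2$, so
$$\sum_j\alpha_j^2\le\sum_nq_n\theta_n^2<0.01,\qquad0.99\le\|a^j\|\le1.$$

Set $b_1=1/2$, $b_{j+1}=b_j\alpha_j/2$ and $(Bw)_j=b_j\langle\nu_j,w\rangle$. Then $0<\|B\|<1$ and $Be_1\ge0$. Write $\rho(w)=\|(Bw)_+\|$. We have
$$\rho(a^j)^2\le b_j^2\alpha_j^2+\sum_{l>j}b_l^2\le2b_j^2\alpha_j^2\longrightarrow0.$$

The sequence (2.6) is (1.2) for $N=M=1$, $C_1=\ell^2$, $A=B$ and $Q_1=\{w\le0\}$. Its solution set $\Gamma_B$ lies in $\{w\le0\}$, since $\nu_{(n,q_n)}=e_n$. Hence $d(a^j,\Gamma_B)\ge0.99$.

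We need two estimates. First, expanding the square gives
$$\|w^{k+1}-a^j\|^2\le\|w^k-a^j\|^2-\tau\rho(w^k)\big(\rho(w^k)-2\rho(a^j)\big).\tag{2.7}$$
Second, if $\rho(w)<2\rho(a^j)$, then $\langle\nu_j,w\rangle\le3\alpha_j$, and so
$$\|w-a^{j+1}\|^2=\|w-a^j\|^2+2\alpha_j\langle\nu_j,w\rangle-\alpha_j^2\le\|w-a^j\|^2+5\alpha_j^2.\tag{2.8}$$

We claim that for each $k$ there is a $j$ with
$$\|w^k-a^j\|^2\le5\sum_{l<j}\alpha_l^2.\tag{2.9}$$
For $k=1$ take $j=1$. If (2.9) holds, then $d(w^k,\Gamma_B)\ge0.99-\sqrt{0.05}>1/2$, so $\rho(w^k)>0$. Increase $j$ until $\rho(w^k)\ge2\rho(a^j)$ for the first time. This happens after finitely many increases, and each of them preserves (2.9) by (2.8). Then (2.7) gives (2.9) for $k+1$.

Thus $d(w^k,\Gamma_B)>1/2$ for all $k$, and $\kappa(\tau)\ge1/2$. The Lipschitz property follows from Theorem 2.1(i) and (iii). $\square$

**Lemma 2.3.** *There are a finite-dimensional Euclidean space $Z_I$, subspaces $Y_i\subset Z_I$ for $i\in I$, and a vector $z$, such that each of the families $\{T_sz\}_{s\in\mathcal S_I}$ and $\{z-T_sz\}_{s\in\mathcal S_I}$ is linearly independent. Here $T_s$ is formed with the $Y_i$.*

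*Proof.* Take an orthogonal sum with one block for each string $s=(i_1,\dots,i_n)$. This block is $\mathbb R^{n+1}$, with coordinates $\xi_0,\dots,\xi_n$. In it, let $z=(1,0,\dots,0)$, let $Y_{i_l}=\{\xi_{l-1}=\xi_l\}$, and let the other $Y_i$ be the whole block.

Projection onto $Y_{i_l}$ averages $\xi_{l-1}$ and $\xi_l$. Hence the last coordinate of $T_{s'}z$ in block $s$ is nonzero exactly when $s$ is a subsequence of $s'$. If the strings are ordered by length, these coordinates form a triangular matrix with nonzero diagonal. The same coordinates vanish at $z$, which proves both assertions. $\square$

**Lemma 2.4.** *Let $Z,O$ be Hilbert spaces and let $o\in O$. Suppose that bounded mappings $\zeta:\Sigma\to Z$ and $\psi:\Sigma\to O$ satisfy*
$$\|\psi(\sigma)-\psi(\sigma')\|\le\tfrac14\|\zeta(\sigma)-\zeta(\sigma')\|.\tag{2.10}$$
*For every sufficiently large closed ball $\mathbb B$ about $0$ in $Z\oplus O$, there are $S>0$ and a closed convex set $K\subset\mathbb R\times\mathbb B$ such that:*

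*(a) $K$ contains $[S,\infty)\times\mathbb B$, and $P_K$ never decreases the first coordinate;*

*(b) the $O$-component of $P_K(0,\zeta(\sigma),o)$ is $o+\psi(\sigma)$ for every $\sigma\in\Sigma$.*

*Proof.* Let $\mu=(\mu_0^2+\|\zeta\|^2/4-\|\psi\|^2)^{1/2}$, where $\mu_0$ is a constant. Primes will denote values at $\sigma'$. By boundedness and (2.10), $|\mu^2-\mu'^2|$ is at most a fixed multiple of $\|\zeta-\zeta'\|$. For large $\mu_0$ we therefore have $\mu\ge1$ and $|\mu-\mu'|\le\frac14\|\zeta-\zeta'\|$. Put
$$y_\sigma=(\mu,\ \zeta/2,\ o+\psi),\qquad n_\sigma=(-\mu,\ \zeta/2,\ -\psi).$$
Because $\mu^2+\|\psi\|^2-\|\zeta\|^2/4$ is constant,
$$2\langle n_\sigma,y_{\sigma'}-y_\sigma\rangle=|\mu-\mu'|^2+\|\psi-\psi'\|^2-\tfrac14\|\zeta-\zeta'\|^2\le0.$$
Choose $\mathbb B$ so that all $y_\sigma$ lie in $\mathbb R\times\mathbb B$, and define
$$K=\{y\in\mathbb R\times\mathbb B:\ \langle n_\sigma,y-y_\sigma\rangle\le0\ \text{ for all }\sigma\in\Sigma\}.$$
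Then $y_\sigma\in K$, and Lemma 1.1 gives $P_K(y_\sigma+n_\sigma)=y_\sigma$. This is (b).

The vectors $n_\sigma,y_\sigma$ are bounded, and the first coordinate of $n_\sigma$ is at most $-1$. Hence $K$ contains some $[S,\infty)\times\mathbb B$ and is invariant under increasing the first coordinate. This gives (a). $\square$

**Theorem 2.2.** *Let $N,M\ge1$, let $0<\gamma_*<1$, and let $H$ be a Hilbert space. Let $\phi:\Sigma\to[0,\infty)$ and $\Phi:\Sigma\to H$ be Lipschitz. There are a consistent problem (1.1), with $\|A\|=1$ and with $H$ a closed subspace of $H_1$, and a starting point such that*
$$\Delta(\sigma)=\phi(\sigma),\qquad P_Hp(\sigma)=\Phi(\sigma)\qquad\text{whenever }\gamma\ge\gamma_*.$$
*If, in addition, $\phi$ vanishes for $\gamma\le\gamma_*$, then $\Delta=\phi$ on all of $\Sigma$.*

*Proof.* **Step 1. The constants.** Take $B$ and $\kappa$ from Lemma 2.2. Put $O=H\oplus\mathbb R$, $o=(0,-1)$, $\hat\gamma=\max\{\gamma,\gamma_*\}$, and
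$$\psi(\sigma)=\frac{2\gamma}{\hat\gamma^2}\Big(\Phi(\sigma),\ 1+\frac{\phi(\sigma)}{\kappa(\hat\gamma/2)}\Big).\tag{2.11}$$
This is $\gamma$ times a bounded Lipschitz mapping on $\Sigma$. We have $\gamma=\sum_tc_t$ and
$$\gamma'\|\eta-\eta'\|\le\|\gamma\eta-\gamma'\eta'\|+|\gamma-\gamma'|.$$
Consequently, $\psi$ is Lipschitz as a function of the load vector $c(\sigma)$.

Apply Lemma 2.3 to $I$ and to $J$, obtaining $(Z_I,Y_i,z_I^1)$ and $(Z_J,Y'_j,z_J^1)$. Write $\mathcal Y=\sum_s\beta_sT_s$ and $\mathcal Y'=\sum_t\eta_tT_t$ for the string averages formed with these subspaces. In $Z=Z_I\oplus Z_J$, put
$$\zeta(\sigma)=\Big(\mathcal Yz_I^1,\ z_J^1+\frac\gamma2(\mathcal Y'z_J^1-z_J^1)\Big).$$
By Lemma 2.3, $\zeta$ is an affine function of $c(\sigma)$ with injective linear part. After multiplying $z_I^1,z_J^1$ by a large constant, we may assume (2.10).

Take $K$, $S$ and $\mathbb B$ from Lemma 2.4, with $(z_I^1,z_J^1,o)\in\mathbb B$. Let $R_0$ be the radius of $\mathbb B$, and set
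$$\gamma_0=\min\{\gamma_*,1/(2R_0)\},\qquad R=8S/\gamma_0.$$

**Step 2. The problem.** Let $H_1=\mathbb R^2\oplus Z_I\oplus Z_J\oplus H\oplus\ell^2$, with points $x=(v,\tilde v,z_I,z_J,h,w)$. Define
$$A_0x=(v,z_J,Bw),\qquad A_1x=(v,z_I,z_J,h,w_1),\qquad A=2^{-1/2}(A_0,A_1),$$
$$C_i=\{x:\ v=\tilde v,\ z_I\in Y_i\},\qquad Q_j=2^{-1/2}\big([R,\infty)\times Y'_j\times\{w\le0\}\times K\big).$$
Both $A_0$ and $A_1$ have norm one and are isometric on the $v$-axis, so $\|A\|=1$. The point $(R,R,0,0,0,0)$ is a solution. We start at
$$x^1=(R,-R,z_I^1,z_J^1,0,-e_1).$$

On a factor common to all the sets of a family, every string acts as a single projection. With $(\bar v,\bar z_I,\bar z_J,\bar h,\bar w_1)=P_KA_1x$, one iteration of (1.2) therefore reads
$$\begin{aligned}
v^+=\tilde v^+&=\tfrac12(v+\tilde v)+\tfrac\gamma4\big[(R-v)_++\bar v-v\big],\\
z_I^+&=\mathcal Y\big(z_I+\tfrac\gamma2(\bar z_I-z_I)\big),\\
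z_J^+&=z_J+\tfrac\gamma2(\mathcal Y'z_J-z_J)+\tfrac\gamma2(\bar z_J-z_J),\\
h^+&=h+\tfrac\gamma2(\bar h-h),\\
w^+&=w-\tfrac\gamma2B^*(Bw)_++\tfrac\gamma2(\bar w_1-w_1)e_1.
\end{aligned}\tag{2.12}$$
Call a step *inactive* if $A_1x\in K$. In such a step, every difference between a barred and an unbarred variable vanishes.

**Step 3. Invariance.** Write $|x|=\|(z_I,z_J,h,w)\|$, and suppose that $|x|\le R_0$. We make two observations.

(α) If $v\ge S$, the step is inactive and $|x^+|\le R_0$. Indeed, $A_1x\in K$ by Lemma 2.4(a), and the remaining operations on $z_I,z_J,h,w$ are nonexpansive and fix $0$.

(β) If $w=w_1e_1$ with $w_1\le0$, then $|x^+|\le R_0$, $w^+\in\mathbb Re_1$ and $|w_1^+-w_1|\le\gamma R_0$. Indeed, $(Bw)_+=0$. Before $\mathcal Y$ is applied, the new value of $(z_I,z_J,h,w_1)$ is a convex combination of three points of $\mathbb B$, with weights $1-\gamma,\gamma/2,\gamma/2$. The mapping $\mathcal Y$ does not increase norms, and $|\bar w_1-w_1|\le2R_0$.

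By (α), the first step is inactive, and
$$x^2=(0,0,\zeta(\sigma),0,-e_1),\qquad|x^2|\le R_0.$$
By (β) and Lemma 2.4(b),
$$|x^3|\le R_0,\qquad w^3=w_1^3e_1,\qquad(h^3,w_1^3)=o+\tfrac\gamma2\psi(\sigma).\tag{2.13}$$
Finally, Lemma 2.4(a) gives $\bar v\ge v$, so
$$v^{k+1}\ge v^k+\tfrac\gamma4(R-v^k)_+\qquad(k\ge2).\tag{2.14}$$

**Step 4. The case $\gamma\ge\gamma_0$.** By (2.14), $v^k\ge\gamma R/4\ge S$ for $k\ge3$. By (α) and induction, all steps with $k\ge3$ are inactive. Thus $h^k=h^3$, and $w^k$ follows the recursion in (2.6), with $\tau=\gamma/2$, starting from $w_1^3e_1$.

This recursion is positively homogeneous and fixes $-e_1$. The other components of $x^k$ are finite-dimensional, so they converge in norm by Lemma 1.2. Hence
$$P_Hp(\sigma)=h^3,\qquad\Delta(\sigma)=\kappa(\gamma/2)\,(w_1^3)_+.$$
If $\gamma\ge\gamma_*$, then (2.11) and (2.13) give $h^3=\Phi(\sigma)$ and $w_1^3=\phi(\sigma)/\kappa(\gamma/2)$. This proves the first assertion. If $\gamma_0\le\gamma<\gamma_*$ and $\phi(\sigma)=0$, then $w_1^3=-1+(\gamma/\gamma_*)^2<0$, so $\Delta(\sigma)=0$.

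**Step 5. The case $\gamma<\gamma_0$.** We have $v^2=0$ and $S\le R/2$. By (2.14), each step with $k\ge2$ and $v^k<S$ increases $v$ by at least $\gamma R/8$. The number $n$ of these steps is finite and satisfies $(n-1)\gamma R/8<S$. Thus $n\gamma<2\gamma_0$.

As long as $w^k$ is a nonpositive multiple of $e_1$, (α) and (β) show that only these $n$ steps can change $w$ or $h$. Together they change $w_1$ by at most $n\gamma R_0<2\gamma_0R_0\le1$. Since $w_1^2=-1$, induction shows that $w^k$ remains a negative multiple of $e_1$ for all $k$. Hence $w^k$ and $h^k$ are eventually constant, and $\Delta(\sigma)=0$. This proves the second assertion. $\square$

We can now answer the question of Section 1.

**Theorem 2.3.** *Let $N,M\ge1$ and $F\subset\Sigma$. The following are equivalent.*

*(a) $F$ is relatively closed in $\Sigma$.*

*(b) There are a consistent problem (1.1) and a starting point for which the scheme (1.2) converges in norm if and only if $\sigma\in F$.*

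*In (b), one can take separable spaces, $\|A\|=1$ and $x^1=0$.*

*Proof.* If (b) holds, then $F$ is the zero set of $\Delta$, which is continuous by Theorem 2.1(iii).

Conversely, let $F$ be relatively closed. Put $\phi_0=\operatorname{dist}(\cdot,F)$, or $\phi_0=1$ if $F$ is empty. For $n\ge2$, apply Theorem 2.2 with $H=\{0\}$, $\gamma_*=1/n$ and
$$\phi_n(\sigma)=(\gamma-1/n)_+\,\phi_0(\sigma).$$
This gives a problem in separable spaces whose asymptotic error is $\phi_n$ on all of $\Sigma$.

Translate this problem so that $0$ is a solution. Then multiply its sets and its starting point by some $\varepsilon_n>0$, so that the starting point has norm at most $2^{-n}$. By Lemma 1.3, the direct sum has $\|A\|=1$ and
$$\Delta(\sigma)^2=\phi_0(\sigma)^2\sum_{n\ge2}\varepsilon_n^2(\gamma-1/n)_+^2.$$
The series is positive for every $\gamma>0$. Hence $\Delta$ vanishes exactly on $F$. A last translation moves the starting point to $0$. $\square$

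**Remark 2.1.** For every $\sigma_0\in\Sigma$, there are a problem and a starting point for which $\sigma_0$ is the only scheme converging in norm. For a fixed step-size, the successful orders among the $N!\,M!$ sequential ones can be prescribed arbitrarily. Failure, however, is never isolated. If one scheme fails to converge in norm, so do all nearby schemes, including those obtained by adding strings with small weights.

**Remark 2.2.** For $N=M=1$, the scheme is the CQ-method. The step-sizes in $(0,1)$ giving norm convergence from a given point can form a single point or a Cantor set. They cannot form the interval $(1/3,2/3)$ or the set of irrational numbers in $(0,1)$.

**Remark 2.3.** Let $\Sigma_0\subset\Sigma$ be a compact set of schemes with the same strings of positive weight. A nonnegative function on $\Sigma_0$ is the asymptotic error for some problem and starting point if and only if it is Lipschitz. Necessity follows from Theorem 2.1(i) and (iii). For sufficiency, extend the function to a nonnegative Lipschitz function on $\Sigma$ and apply Theorem 2.2.

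## 3. Conclusion

For a consistent MSSFP and a given starting point, closedness is the only restriction on the set of string-averaged schemes that converge in norm. On compact families with fixed strings, the possible asymptotic errors are exactly the nonnegative Lipschitz functions. When strings are added, the limit still varies continuously, with optimal Hölder exponent $1/2$. These results concern constant parameters and make no claim about self-adaptive step-sizes.
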